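# Exact Localization of Multi-Channel Graph Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-channel graph convolution (MCGC) has one dense edge relation $uu^T$ for each Fourier vector $u$. Its localized version uses sparse relations with controlled dominant eigenvectors and accepts that these have further non-zero eigenvalues. We ask whether those eigenvalues can be removed. We prove that on every 12-connected graph with self-loops, and for every unit vector $u$ without zero entries, there is a real one-hop relation $\hat A$ with $\hat A^t=uu^T$ for all $t\ge n-1$. In fact, the other $n-1$ eigenvalues can be prescribed arbitrarily. The same holds on every triangulated surface, but it fails on trees. Consequently, iterating fixed local relations computes the MCGC exactly, and the optimal convergence factor of distributed linear averaging is zero on all these graphs.

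## 1 Introduction

Message-passing neural networks replace dense spectral filters by operations along the edges of a graph (Defferrard et al., 2016; Kipf & Welling, 2017). For signals with several channels, Anonymous (n.d.) writes the spectral convolution as a sum over rank-one relations $u_iu_i^T$ and localizes it by substituting sparse relations. That work remarks that a sparse relation has several non-zero eigenvalues, and it therefore controls only the dominant eigenvector.

However, this leaves open how dominant the eigenvector can be. If all other eigenvalues vanished, repeating the sparse relation would reproduce the dense one after finitely many steps. Symmetric weights cannot do this unless the graph is complete. We show that real non-symmetric weights can, under a condition that involves neither the size, the diameter nor the symmetries of the graph. Our contributions are as follows:

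- If the nodes admit a *zigzag order*, a local relation can have any nowhere-zero vector as its left and right eigenvector, together with any remaining spectrum (Section 3).
- Every 12-connected graph admits such an order, as does every triangulated surface (Section 3.1).
- On these graphs, fixed one-hop relations compute the MCGC exactly. The fastest averaging problem of Xiao & Boyd (2004) has optimal value zero (Section 3.2).

## 2 Preliminaries

Let $\mathcal G$ be a connected undirected graph on $\mathcal V=[n]=\{1,\dots,n\}$. A real $n\times n$ matrix is *local* if its entry $(i,j)$ vanishes whenever $i\ne j$ are non-adjacent. Self-loops are thus allowed, as in the GCN. We write $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, $K[H]$ for the principal submatrix on $H$, and $K_{i,H}$ for row $i$ restricted to $H$. The graph is *$k$-connected* if $n>k$ and deleting fewer than $k$ nodes never disconnects it.

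### 2.1 Multi-Channel Graph Convolutions

For an orthonormal eigenbasis $u_1,\dots,u_n$ of the graph Laplacian, the MCGC of $X\in\mathbb R^{n\times d}$ is

$$\mathbf W*X=\sum_{i=1}^n u_iu_i^TX\hat W_i .$$

A localized MCGC (l-MCGC) has the form $\sum_i\hat A^{(i)}XW^{(i)}$, where the relations are supported on the graph and have linearly independent dominant eigenvectors (Anonymous, n.d.; see also Roth & Liebig, 2025).

**Definition 2.1.** (Local Root) Let $u$ be a unit vector. A local matrix $\hat A$ is a *local root* of $uu^T$ if $\hat A^t=uu^T$ for all sufficiently large $t$.

Equivalently,

$$\hat Au=u,\qquad u^T\hat A=u^T, \tag{1}$$

and $\hat A$ is nilpotent on $u^\perp$. Every $t\ge n-1$ then works.

A root has trace one, so self-loops are necessary. Some assumption on $u$ is also necessary. If $u=(e_i+e_j)/\sqrt2$ for nodes at distance at least three, then (1) forces $\hat Ae_i=e_i$ and $\hat Ae_j=e_j$. We will assume that $u$ has no zero entries.

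### 2.2 Finite-Time Averaging

For $u=\mathbf 1/\sqrt n$, minimizing the spectral radius of $\hat A-uu^T$ subject to (1) is the fastest distributed linear averaging problem. Xiao & Boyd (2004) posed it and reduced its symmetric case to a semidefinite program. The general problem is non-convex. To our knowledge, the value zero has been established only for specially structured networks, such as de Bruijn graphs (Delvenne et al., 2009).

On arbitrary graphs, exact averaging is known with weights that change between steps (Kibangou, 2012; Hendrickx et al., 2014) or with additional memory (Sundaram & Hadjicostis, 2008). Parlangeli (2023) assigns eigenvalues to asymmetric Laplacians of trees, without prescribing the left eigenvector. With complex weights, the inverse eigenvalue theorem of Friedland (1975) applies on any spanning tree.

Real weights face the following standard obstructions. For paths, see Olshevsky & Tsitsiklis (2010).

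**Proposition 2.2.** *(Obstructions) Let $u$ be a unit vector without zero entries, and let $\hat A$ be local and satisfy (1). If $\hat A$ is symmetric, the spectral radius $\varrho$ of $\hat A-uu^T$ satisfies $\varrho^{\,\mathrm{dist}(i,j)-1}\ge|u_iu_j|$ for all non-adjacent $i\ne j$. If $\mathcal G$ is a tree, then $\hat A$ is symmetric. Hence no tree with $n\ge3$ has a local root of $uu^T$.*

*Proof.* For $t=\mathrm{dist}(i,j)-1$, the entry $(i,j)$ of $(\hat A-uu^T)^t=\hat A^t-uu^T$ is $-u_iu_j$. This gives the bound. By (1), the numbers $u_i(\hat A_{ij}-\hat A_{ji})u_j$ form a circulation, and circulations on trees vanish. □

## 3 Local Roots of Fourier Projectors

We will build a relation one node at a time, starting from node $n$. Each step disturbs the left eigenvector. The following condition lets us correct this through nodes that have not yet been added, where the correction does not affect the spectrum.

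**Definition 3.1.** (Zigzag Order) A numbering of the nodes is a *zigzag order* if:

- **(Z1)** Every node $y<n$ has a neighbor larger than $y$.
- **(Z2)** For every $2\le y\le n-2$, there is a walk $y=j_0,i_1,j_1,\dots,i_r,j_r$ with $j_r>y$ and $i_l<\min(j_{l-1},j_l)$ for all $l$.

**Theorem 3.2.** *(Arbitrary Spectrum) Let $\mathcal G$ have $n\ge4$ nodes and a zigzag order. Let $u$ be a unit vector without zero entries and $g$ a real monic polynomial of degree $n-1$. Then some local matrix $\hat A$ satisfies (1) and*

$$\det(\lambda I-\hat A)=(\lambda-1)\,g(\lambda).$$

*In particular, $uu^T$ has a local root.*

*Proof.* **Step 1: Reduction.** Put $m_i=u_i^2>0$ and $M=\mathrm{diag}(m)$. Call a local matrix *balanced* if all its row and column sums vanish. For a matrix $Y$ indexed by $H\subseteq\mathcal V$ with zero row sums, let

$$P(Y)=\lambda^{-1}\det\big(\lambda I+M[H]^{-1}Y\big).$$

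This is a monic polynomial of degree $|H|-1$.

If $K$ is balanced, then $\hat A=I-\mathrm{diag}(u)^{-1}K\,\mathrm{diag}(u)^{-1}$ is local and satisfies (1). Its characteristic polynomial is $(\lambda-1)$ times $P(K)$ evaluated at $\lambda-1$. We must therefore show that $P$ maps the balanced matrices onto the monic polynomials of degree $n-1$.

As in the nilpotent–Jacobian method of Drew et al. (2000), it suffices to find a balanced $K$ with $P(K)=\lambda^{n-1}$ at which $P$ is a submersion. The image then contains a neighborhood of $\lambda^{n-1}$, and the identity $P(\eta K)(\lambda)=\eta^{n-1}P(K)(\lambda/\eta)$ gives all other polynomials.

**Step 2: Balanced generators.** For each $y<n$, fix a neighbor $x=x(y)>y$ and set

$$E_y=(e_y-e_x)(e_y-e_x)^T.$$

For $2\le y\le n-2$, fix a shortest walk as in (Z2). Its nodes $j_1,\dots,j_{r-1}$ and $i_1,\dots,i_r$ are all smaller than $y$. By (Z1), there is a simple path $x=v_0,\dots,v_h=j_r$ through nodes larger than $y$. Set

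$$C_y=e_y(e_y-e_x)^T+\sum_{l=1}^r e_{i_l}(e_{j_l}-e_{j_{l-1}})^T+\sum_{l=1}^h e_{v_{l-1}}(e_{v_{l-1}}-e_{v_l})^T .$$

The column sums telescope to zero, so $C_y$ is balanced. Its row $y$ is $(e_y-e_x)^T$, and its column $y$ is $e_y-e_{i_1}$.

Let $\mathcal F_k$ be the span of all $E_y$ and $C_y$ with $y\ge k$, and let $H_k=\{k,\dots,n\}$. Every $K\in\mathcal F_k$ satisfies

$$K_{ij}=0\quad\text{whenever } j<k \text{ and } i\ge j. \tag{2}$$

Hence $K[H_k]$ has zero row sums, and we can define $P_k(K)=P(K[H_k])$.

For $2\le k\le n-2$ and $H=H_k$, call $K\in\mathcal F_k$ *$k$-good* if the following hold:

- **(G1)** $P_k(K)=\lambda^{n-k}$, and $P_k$ is a submersion at $K$ from $\mathcal F_k$ to the monic polynomials of degree $n-k$.
- **(G2)** $\det K[H\setminus\{i\}]\ne0$ for every $i\in H$.
- **(G3)** Some solution $\theta$ of $K[H]\theta=m_H$ satisfies $w_I:=\sum_{i\in I}(m_i-K_{i,H}\theta)\ne0$ for all non-empty $I\subseteq[k-1]$.
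- **(G4)** For $I\subseteq[k-1]$ and $j<k$, the linear form $\ell_{I,j}(K)=\sum_{i\in I}K_{ij}$ either vanishes on all of $\mathcal F_k$ or is non-zero at $K$.

Under (G1) and (G2), the matrix $M[H]^{-1}K[H]$ is nilpotent with a single Jordan block. Its null vector $\mathbf 1$ therefore lies in its image. So the equation in (G3) is solvable, and $\theta$ is unique up to adding a constant.

**Step 3: The last three nodes.** We construct an $(n-2)$-good matrix. Let $y=n-2$ and $x=x(y)$, and let $z$ be the third node of $H=H_y$. Put $\varepsilon=0$ if $j_r=x$, and $\varepsilon=1$ if $j_r=z$. For $K=aE_{n-1}+sC_y+cE_y$, define

$$\alpha=\frac{s+c}{m_y},\qquad\beta=\frac c{m_x},\qquad\gamma=\frac{a+\varepsilon s}{m_x},\qquad\delta=\frac a{m_z}.$$

These are the entries of $-M^{-1}K$ at $(y,x)$, $(x,y)$, $(x,z)$ and $(z,x)$. They identify $\mathcal F_y$ with the hyperplane

$$m_x\gamma-m_z\delta=\varepsilon(m_y\alpha-m_x\beta), \tag{3}$$

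and

$$P_y(K)=\lambda^2+(\alpha+\beta+\gamma+\delta)\lambda+Q,\qquad Q=\alpha\gamma+\alpha\delta+\beta\delta .$$

Choose $\alpha=m_x+m_z$. Choose $\delta=m_z$ if $\varepsilon=0$, and $\delta=-(m_x+m_y)$ if $\varepsilon=1$. In both cases, set

$$\beta=-\frac{\alpha^2}{\alpha-\delta},\qquad\gamma=\frac{\delta^2}{\alpha-\delta}.$$

All four numbers are non-zero. Substitution gives (3) and $P_y(K)=\lambda^2$.

Let $\Pi\subset\mathcal F_y$ be the plane $\alpha+\beta+\gamma+\delta=0$. It contains a non-zero matrix with $s=0$. Any such matrix is symmetric, so its product with $M^{-1}$ is diagonalizable and not nilpotent. Thus $Q$ does not vanish there. It follows that $Q|_\Pi\not\equiv0$ and that our point has $s\ne0$.

The form $Q$ also vanishes at a second, independent point of $\Pi$. This point is $(1,-1,0,0)$ if $\varepsilon=0$, and $(0,-1,1,0)$ if $\varepsilon=1$. So $Q|_\Pi$ is a product of two independent linear forms, and its derivative at our point is non-zero. This proves (G1).

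The minors in (G2) are positive multiples of $\beta\delta$, $\alpha\delta$ and $\alpha\gamma$. Property (G4) follows from $\ell_{I,j}(K)=s\,\ell_{I,j}(C_y)$.

For (G3), summing the equations $K[H]\theta=m_H$ gives $s(\theta_y-\theta_{j_r})=\sum_{i\in H}m_i$. Moreover,

$$w_I=\sum_{i\in I}m_i+s\theta_y\,1[i_1\in I]-s\theta_{j_r}1[i_r\in I].$$

This is positive when the two indicators agree. Adding a generic constant to $\theta$ makes it non-zero in the other cases.

**Step 4: Adding a node.** Let $1\le y\le n-3$, and let $K^0$ be $(y+1)$-good, with data $\theta$ and $w_I$ from (G3). Write

$$H=H_{y+1},\qquad N=|H|\ge3,\qquad x=x(y),\qquad J=H\setminus\{x\}.$$

Consider $K'=K+sC_y+cE_y$ with $K\in\mathcal F_{y+1}$. If $y=1$, we set $s=0$ and omit that term. Put $b=s+c$, $Y=(K+sC_y)[H]$ and $\rho^T=K_{y,H}$. By (2), we have $\rho^T\mathbf 1=0$, $Y\mathbf 1=0$ and

$$Y':=K'[H_y]=\begin{pmatrix}b&\rho^T-be_x^T\\-ce_x&Y+ce_xe_x^T\end{pmatrix}. \tag{4}$$

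Linearity of the determinant in row $x$ gives

$$\det(\lambda M[H_y]+Y')=(\lambda m_y+b)\det(\lambda M[H]+Y)+c\,D(\lambda),$$

where $D$ is the determinant on the left with row $x$ replaced by $(e_x-e_y)^T$.

In $D$, add $b$ times row $x$ to row $y$, and then add all other columns to column $y$. That column now has entry $\lambda m_i$ in each row $i\ne x$, and row $x$ has become $e_x^T$. Hence

$$P_y(K')=(\lambda+b/m_y)\,P(Y)+c\,\Theta(\lambda), \tag{5}$$

where

$$\Theta(\lambda)=\frac1{\det M[H_y]}\det\begin{pmatrix}m_y&\rho_J^T\\m_J&\lambda M[J]+Y[J]\end{pmatrix}.$$

At $(K,s,c)=(K^0,0,0)$, we have $Y[J]^{-1}m_J=(\theta-\theta_x\mathbf 1)_J$. Taking a Schur complement and using $\rho^T\mathbf 1=0$ gives

$$\Theta(0)=\frac{\det K^0[J]}{\det M[H_y]}\;w_{\{y\}}\ne0 .$$

At this point, $P_y=\lambda^N$. By (G1), the derivatives of (5) in $K$ span $\lambda,\dots,\lambda^{N-1}$. The derivative in $c$ has constant term $\Theta(0)\ne0$. So the map $(K,c)\mapsto P_y(K')$ is a submersion there.

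For $y=1$, this is exactly what Step 1 requires. It remains to produce a $y$-good matrix when $y\ge2$.

**Step 5: Restoring the invariants.** The implicit function theorem gives a smooth curve $(K(s),c(s))$ through $(K^0,0)$ along which $P_y(K')=\lambda^N$. Evaluating (5) at $\lambda=-b/m_y$ gives

$$c\,\Theta(-b/m_y)=(-b/m_y)^N .$$

Since $b=O(s)$, we obtain $c=O(s^N)$ and $b/s\to1$. For small $s\ne0$, both $b$ and $c$ are therefore non-zero, and $c/b\to0$. We show that $K'$ is $y$-good for all sufficiently small $s\ne0$.

*Property (G1).* Being a submersion is an open condition.

*Property (G2).* Deleting row and column $x$ from (4) leaves a block triangular matrix with determinant $b\det Y[J]\ne0$. So $Y'$ has corank one. Its adjugate is a non-zero multiple of $\mathbf 1\pi^T$, where $\pi^TY'=0$ and $\pi_x=1$. It suffices to show that $\pi$ has no zero entries.

Column $y$ gives $\pi_y=c/b\ne0$. The columns in $J$ give

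$$\pi_J^T=-(Y_{x,J}+\pi_y\rho_J^T)\,Y[J]^{-1}.$$

Thus $\pi_H$ converges to the left null vector of $K^0[H]$ with entry one at $x$. By (G2) for $K^0$, this vector has no zero entries.

*Property (G3).* Solve $Y'\theta'=m_{H_y}$ with $\theta'_x=\theta_x$. The rows in $J$ show that $\theta'_H\to\theta$. Row $y$ then shows that $b\theta'_y\to w_{\{y\}}\ne0$. For non-empty $I\subseteq[y-1]$, the new quantity is

$$w'_I=w_I+o(1)-\theta'_y\big(\ell_{I,y}(K(s))-s\,1[i_1\in I]\big).$$

If $\ell_{I,y}(K^0)\ne0$, then $|w'_I|\to\infty$. Otherwise, $\ell_{I,y}$ vanishes on $\mathcal F_{y+1}$ by (G4). In that case, $w'_I$ tends to $w_{I\cup\{y\}}$ if $i_1\in I$, and to $w_I$ if not. Both limits are non-zero.

*Property (G4).* Let $I\subseteq[y-1]$ and $j<y$. If $\ell_{I,j}$ does not vanish on $\mathcal F_{y+1}$, it is non-zero at $K^0$ and hence at $K'$. Otherwise, $\ell_{I,j}(K')=s\,\ell_{I,j}(C_y)$, which is zero only if the form vanishes on $\mathcal F_y$.

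Descending from Step 3, we reach a $2$-good matrix. Step 4 with $y=1$ completes the proof. □

### 3.1 Graphs with a Zigzag Order

We find zigzag orders through the hyperconnectivity matroid of Kalai (1985). Choose points $p_1,\dots,p_n\in\mathbb R^2$ whose coordinates are algebraically independent over $\mathbb Q$, and write $[a,b]=\det(a,b)$. A *motion* is a tuple $q\in(\mathbb R^2)^n$ with

$$[q_i,p_j]+[p_i,q_j]=0\quad\text{for every edge } ij. \tag{6}$$

A traceless matrix $S$ satisfies $[Sa,b]+[a,Sb]=0$, so $q_i=Sp_i$ is a motion. The space of motions thus has dimension at least three.

The equations (6) form the Jacobian of $p\mapsto([p_i,p_j])$, which parametrizes the skew-symmetric matrices of rank at most two. Their linear independence is therefore independence in the algebraic matroid of these matrices. We use one published result:

> **Bernstein (2017, Theorem 4.2).** A set of edges is independent in this matroid if and only if it has an acyclic orientation with no alternating closed trail, that is, no closed trail whose edges are traversed alternately forwards and backwards.

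The auxiliary graph in the next proof is also from that paper.

**Proposition 3.3.** *(Few Motions) Let $n\ge4$. Suppose the space of motions has dimension three, or that $\mathcal G$ is bipartite and this space has dimension four. Then $\mathcal G$ has a zigzag order.*

*Proof.* Take a maximal independent set of edges. It has $2n-3$ or $2n-4$ elements, respectively. Orient it by Bernstein's theorem and number the nodes so that every arc increases.

Form a graph on $1^+,\dots,(n-1)^+$ and $2^-,\dots,n^-$, with an edge $i^+j^-$ for each arc $i\to j$. A cycle in it would give an alternating closed trail, so it is a forest on $2n-2$ vertices. Condition (Z1) holds if no vertex is isolated. Condition (Z2) holds for $y$ if $y^-$ is connected to $(n-1)^-$ or to $n^-$.

With $2n-3$ edges, the forest is connected, and we are done.

With $2n-4$ edges, it has two components. Let $\sigma_i=\pm1$ be the bipartition of $\mathcal G$. Label $i^+$ by $\sigma_i$ and $j^-$ by $-\sigma_j$. Edges preserve labels, and each label class contains one copy of each of $2,\dots,n-1$. The two classes are therefore the components, and no vertex is isolated. In particular, $n-1$ is adjacent to $n$. Hence $(n-1)^-$ and $n^-$ lie in different components, which gives (Z2). □

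We now show that high connectivity leaves few motions. For bipartite graphs, Garamvölgyi et al. (2025) prove this with a larger constant. The proof below also covers non-bipartite graphs. It adapts the rigid components of Lovász & Yemini (1982) and the random ordering argument of Villányi (2025).

**Proposition 3.4.** *(Connectivity) Every 12-connected graph satisfies the hypothesis of Proposition 3.3.*

*Proof.* Call $B\subseteq\mathcal V$ a *body* if there are signs $(\sigma_i)_{i\in B}$ such that every motion has the form

$$q_i=(S+\sigma_i\tau I)p_i\qquad(i\in B) \tag{7}$$

for some traceless $S$ and scalar $\tau$. Any three nodes of $B$ determine $(S,\tau)$, because a $2\times2$ matrix with three pairwise independent eigenvectors is scalar.

It suffices to show that $\mathcal V$ is a body. If $\tau=0$ for all motions, their space then has dimension three. Otherwise, (6) gives $\sigma_i+\sigma_j=0$ on every edge, so $\mathcal G$ is bipartite and the dimension is four.

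Suppose that $\mathcal V$ is not a body. Call a body *large* if it is maximal and has at least 12 nodes, and fix signs for each large body. Call a node *inner* if it lies in exactly one large body and that body contains all its neighbors. Let $R$ be the set of remaining nodes.

Every large body $B$ has $|B\cap R|\ge12$. Indeed, either $B\subseteq R$, or $B\cap R$ separates the inner nodes of $B$ from $\mathcal V\setminus B$. If there is no large body, then $R=\mathcal V$. In all cases, $R$ is non-empty.

For $U\subseteq R$, let $\mathcal W_U$ be the space of $q\in(\mathbb R^2)^U$ that satisfy (6) inside $U$ and have the form (7) on $B\cap U$ for each large body $B$. It contains the restrictions of all motions.

Order $R$ uniformly at random. For $z\in R$, let $U$ be its set of predecessors and put

$$\Delta_z=\dim\mathcal W_{U\cup\{z\}}-\dim\mathcal W_U .$$

Then $\sum_z\Delta_z=\dim\mathcal W_R>0$. We obtain a contradiction by showing that $\mathbb E\Delta_z\le0$ for every $z$.

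The number $\Delta_z$ is the dimension of the kernel minus that of the cokernel of the restriction $\mathcal W_{U\cup\{z\}}\to\mathcal W_U$. If $z$ has $\nu$ neighbors in $U$, the kernel has dimension at most $\max(0,2-\nu)$. Call a large body $B\ni z$ *anchored* if $|B\cap U|\ge3$. This has probability $1-3/|B\cap R|\ge3/4$, and it makes the kernel zero.

The space $\mathcal W_U$ has a basis over the field generated by the coordinates of $(p_i)_{i\in U}$. The coordinates of $p_z$ are algebraically independent over this field. We may therefore *cancel $p_z$*: if $F(q)$ is linear in $q$ with coefficients in this field, and $F(q)p_z=0$ on $\mathcal W_U$, then $F=0$ on $\mathcal W_U$.

*Case 1: $z$ lies in two large bodies $B$ and $B'$.* Suppose that both are anchored and the restriction is onto. Then $(S+\sigma_z\tau I)p_z=(S'+\sigma'_z\tau'I)p_z$ on $\mathcal W_U$. Cancelling $p_z$ gives $S=S'$ and $\sigma_z\tau=\sigma_z'\tau'$. So $B\cup B'$ is a body, contrary to maximality. Hence

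$$\Delta_z\le2-2\cdot1[B\text{ anchored}]-1[B'\text{ anchored}],$$

and $\mathbb E\Delta_z\le-1/4$.

*Case 2: $z$ lies in exactly one large body $B$.* Then $z$ has a neighbor $x\notin B$. This neighbor is in $R$, since otherwise its large body would contain $z$. Suppose that $B$ is anchored, $x\in U$, and the restriction is onto. Equation (6) gives $[q_x-(S-\sigma_z\tau I)p_x,\ p_z]=0$ on $\mathcal W_U$. Cancelling $p_z$ shows that $B\cup\{x\}$ is a body, contrary to maximality. Hence

$$\Delta_z\le2-2\cdot1[B\text{ anchored}]-1[x\in U],$$

and $\mathbb E\Delta_z\le2-\tfrac32-\tfrac12=0$.

*Case 3: $z$ lies in no large body.* Then all its neighbors are in $R$. Call a triple of neighbors *linear* if, for every motion, one matrix sends $p_j$ to $q_j$ for all three of them.

If all triples were linear, each motion would be given on the whole neighborhood by one matrix $S+\tau I$. Equation (6) would then give $q_z=(S-\tau I)p_z$, placing $z$ in a large body. So some triple $T$ is not linear.

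Let $\sum_{j\in T}\omega_jp_j=0$ be its non-trivial linear dependence. Suppose that $T\subseteq U$ and the restriction is onto. Summing (6) with the weights $\omega_j$ gives $[\sum_j\omega_jq_j,\ p_z]=0$. Cancelling $p_z$ gives $\sum_j\omega_jq_j=0$, so $T$ is linear, a contradiction. Hence

$$\Delta_z\le\max(0,2-\nu)-1[T\subseteq U].$$

Since $\nu$ is uniform on $\{0,\dots,\deg z\}$ and $\deg z\ge12$, we obtain $\mathbb E\Delta_z\le\frac3{13}-\frac14<0$. □

### 3.2 Exact Multi-Channel Message Passing

**Theorem 3.5.** *(Exact Localization) The conclusion of Theorem 3.2 holds for every 12-connected graph and for the graph of every triangulated connected surface with $n\ge4$. It holds for every connected graph with $n\ge4$ if relations may also join nodes at distance two.*

*Proof.* The first claim follows from Propositions 3.3 and 3.4.

For the others, suppose the nodes can be listed so that the first two are adjacent and each later node has two earlier neighbors. By (6), a motion is then determined by its values on the first edge. The space of motions has dimension three, and Proposition 3.3 applies.

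For a surface, such a list arises by adding triangles along shared edges. For distance two, list the nodes so that every prefix is connected. Each node after the second has an earlier neighbor, and that neighbor has a further neighbor among the nodes already listed. □

By Proposition 2.2, distance two cannot be reduced to one for arbitrary connected graphs.

**Corollary 3.6.** *(Exact MCGCs and Averaging) Let $\mathcal G$ be 12-connected or, more generally, have $n\ge4$ nodes and a zigzag order.*

1. *There are $k\le2n+1$ local relations $\hat A^{(1)},\dots,\hat A^{(k)}$ such that every MCGC can be written, for suitable $W^{(i)}$, as*
$$\mathbf W*X=\sum_{i=1}^k\big(\hat A^{(i)}\big)^tXW^{(i)}\qquad\text{for all }X\text{ and all }t\ge n-1 .$$
*If no Fourier vector has a zero entry, one can take $k=n$ and $W^{(i)}=\hat W_i$. The relations then form an l-MCGC on $\mathcal G$ with self-loops.*

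2. *One fixed local matrix satisfies $\hat A^{n-1}=\mathbf 1\mathbf 1^T/n$, and the fastest distributed linear averaging problem has optimal value zero.*

*Proof.* If no Fourier vector has a zero entry, take a local root of each $u_iu_i^T$. Their dominant eigenvectors are the orthonormal vectors $u_i$.

In general, let $v=2\cdot\mathbf 1$. The vectors $v$ and $v\pm u_i$ have no zero entries, and

$$u_iu_i^T=\tfrac12(v+u_i)(v+u_i)^T+\tfrac12(v-u_i)(v-u_i)^T-vv^T.$$

Take local roots for the normalizations of these $2n+1$ vectors, and absorb the scalar factors into the $W^{(i)}$. The second claim is the case $u=\mathbf 1/\sqrt n$. □

## 4 Examples

**The four-cycle.** With $r=1/\sqrt2$, let

$$\hat A=\begin{pmatrix}0&r&0&1-r\\-r&0&1+r&0\\0&1-r&\frac12&r-\frac12\\1+r&0&-r-\frac12&\frac12\end{pmatrix}.$$

All row and column sums are one, and $\mathrm{tr}\,\hat A=\mathrm{tr}\,\hat A^2=\mathrm{tr}\,\hat A^3=1$. By Newton's identities, the other three eigenvalues vanish. Hence $\hat A^3=\mathbf 1\mathbf 1^T/4$.

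**A long ring.** Join each node of a long cycle to the six nearest nodes on either side. This graph is 12-regular and 12-connected, and its diameter is at least $(n-1)/12$. For $u=\mathbf 1/\sqrt n$, Proposition 2.2 shows that every symmetric relation satisfying (1) has another eigenvalue of modulus at least $1-O(\log n/n)$. By Theorem 3.5, non-symmetric weights on the same edges make all other eigenvalues zero.

## 5 Conclusion

Once self-loops are allowed, sparsity alone does not force a relation to have a second non-zero eigenvalue. On every 12-connected graph, each nowhere-zero Fourier projector is a power of a one-hop relation, and the MCGC can be computed exactly with fixed local weights.

These are existence results. The weights may be negative, are not symmetric, and depend on a global node order. We do not bound their size or the growth of intermediate iterates. We also do not claim that the constant 12 or the exponent $n-1$ is optimal. Trees show that connectedness is insufficient, and whether 2-connectedness suffices remains open.

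## References

Anonymous. Multi-channel graph convolutions. Manuscript under double-blind review, n.d.

D. I. Bernstein. Completion of tree metrics and rank 2 matrices. *Linear Algebra and its Applications*, 533, 2017. arXiv:1612.06797.

M. Defferrard, X. Bresson, and P. Vandergheynst. Convolutional neural networks on graphs with fast localized spectral filtering. In *NeurIPS*, 2016.

J.-C. Delvenne, R. Carli, and S. Zampieri. Optimal strategies in the average consensus problem. *Systems & Control Letters*, 58, 2009.

J. H. Drew, C. R. Johnson, D. D. Olesky, and P. van den Driessche. Spectrally arbitrary patterns. *Linear Algebra and its Applications*, 308, 2000.

S. Friedland. On inverse multiplicative eigenvalue problems for matrices. *Linear Algebra and its Applications*, 12, 1975.

D. Garamvölgyi, B. Jackson, T. Jordán, and S. Villányi. Sufficient conditions for the bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298, 2025.

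J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and G. Vankeerberghen. Graph diameter, eigenvalues, and minimum-time consensus. *Automatica*, 50, 2014.

G. Kalai. Hyperconnectivity of graphs. *Graphs and Combinatorics*, 1, 1985.

A. Y. Kibangou. Graph Laplacian based matrix design for finite-time distributed average consensus. In *American Control Conference*, 2012.

T. N. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. In *ICLR*, 2017.

L. Lovász and Y. Yemini. On generic rigidity in the plane. *SIAM Journal on Algebraic and Discrete Methods*, 3, 1982.

A. Olshevsky and J. N. Tsitsiklis. A lower bound for distributed averaging algorithms. arXiv:1003.5941, 2010.

G. Parlangeli. Laplacian eigenvalue allocation through asymmetric weights in acyclic leader-follower networks. *IEEE Access*, 11, 2023.

A. Roth and T. Liebig. What can we learn from MIMO graph convolutions? arXiv:2505.11346, 2025.

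S. Sundaram and C. N. Hadjicostis. Distributed function calculation and consensus using linear iterative strategies. *IEEE Journal on Selected Areas in Communications*, 26, 2008.

S. Villányi. Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. *Journal of Combinatorial Theory, Series B*, 2025.

L. Xiao and S. Boyd. Fast linear iterations for distributed averaging. *Systems & Control Letters*, 53, 2004.
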